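# The Limits of the Gain–Misfit Inequality for Nonlinear Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Charikar, Pabbaraju and Shiragur [CPS24] proved that a strong model, finetuned on weak labels over a convex class containing the target, improves on its weak supervisor by at least their *misfit*. Their experiments suggested that this survives when the linear head is followed by a sigmoid, tanh or ReLU, which destroys convexity.

We determine how far it survives. For arbitrary representations, every non-affine monotone activation can make the strong model worse than the weak model. The error can grow by the largest possible factor, 4, exactly when the activation is not quasisymmetric. This covers all three activations above, and for sigmoid and tanh no other deterministic training rule guarantees a smaller factor. For jointly Gaussian representations, the inequality holds exactly for the affine and probit activations. In that setting, sigmoid and tanh heads always gain at least 0.83 times the misfit, whereas for ReLU heads the inequality is reversed and the gain can be negative.

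## 1 Introduction

A large model finetuned on the predictions of a smaller one often ends up more accurate than its supervisor. Burns et al. [BIK+23] named this effect *weak-to-strong generalization*, and proposed it as a model for humans supervising systems more capable than themselves. To rely on the effect, we need to know which parts of the training setup produce it.

The work of [CPS24] gives a geometric answer for regression. The strong model fits a *head* on top of a frozen representation. If the heads form a convex set, finetuning projects the weak model onto a convex set that contains the target. The Pythagorean inequality then shows that the gain in accuracy is at least the misfit, that is, the squared distance between the two models.

Linear heads form a convex set, but a linear map followed by an activation generally does not. Appendix D of [CPS24] tests sigmoid, tanh and ReLU heads, finds that the gain still tracks the misfit, and suggests that the theorem extends at least qualitatively. This leads to the question we study:

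> *For which activations does misfit still turn into gain, and how much can be lost when it does not?*

The triangle inequality limits the damage: the root error of the strong model is at most that of the weak model plus the root misfit. Our first result (Theorem 1) shows that for sigmoid, tanh and ReLU, this trivial bound is the truth.

> **In the worst case, $\sqrt{\text{Strong error}}\;\approx\;\sqrt{\text{Weak error}}+\sqrt{\text{Misfit}}$**

All of the disagreement can thus point away from the target, and the error can quadruple. This happens with two features, unlimited weak labels, exact optimization, a realizable target, and a weak model that is optimal for its own representation. We identify exactly which activations allow it. For sigmoid and tanh, the factor 4 persists under every deterministic training rule (Theorem 2), so an auxiliary loss or a regularizer cannot remove it.

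We then turn to jointly Gaussian representations, where the three activations behave differently (Theorem 3). Exactly one non-affine family, the probit, satisfies the inequality, and it does so with equality. Sigmoid and tanh violate the inequality, but retain at least 83% of the promised gain, whatever the dimensions, covariances and weights. ReLU heads never gain more than the misfit, and they can lose.

| Activation | Worst error ratio, least squares | Lower bound for every deterministic rule | Gaussian representations |
|---|---|---|---|
| affine | 1 | 1 | Gain = Misfit |
| probit | 4 | 4 | Gain = Misfit |
| sigmoid, tanh | 4 | 4 | Gain ≥ 0.83 · Misfit |
| ReLU | 4 | 3 | Gain ≤ Misfit, possibly negative |

## 2 Related Work and Preliminaries

### 2.1 Related Work

Two works address the convexity assumption of [CPS24] directly. Mulgund and Pabbaraju [MP25] extend the inequality to Bregman divergences. They handle non-convex classifiers by enlarging the student to a mixture of $k$ heads, at an additive cost of $O(1/\sqrt k)$. Xu, Yao, Wang and Liu [XYWL26] drop convexity at the price of a residual term, which vanishes when the student equals a posterior mean of the teacher. Neither result determines what happens to a single nonlinear head. Other analyses treat random-feature students [MLY+25], students that are linear in the labels [LC26], or gradient dynamics in particular nonlinear models [AS26, YWX+26].

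It is classical that nearest-point maps onto non-convex sets can increase distances [Phe57], so some failure is to be expected. Our concern is its size, its dependence on the activation, and whether another training rule avoids it.

Several of our tools come from elsewhere. Quasisymmetry is due to Beurling and Ahlfors [BA56]. Inputs at widely separated scales were used in [AHW95] to create local minima for a single neuron; we use them to control the global minimum. The fraction $1/d$ in Theorem 2 is the one familiar from regression depth [RH99]. Recovery of the index direction under Gaussian designs goes back at least to [LD89]. The stability of the probit under Gaussian smoothing, and its use in approximating the sigmoid, are standard [Mac92].

### 2.2 Preliminaries

An *activation* is a continuous, nondecreasing, non-constant function $\phi:\mathbb R\to\mathbb R$. A *head* is a map $z\mapsto\phi(\langle\theta,z\rangle)$, as in Appendix D of [CPS24].

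An *instance* consists of a distribution $\mathcal P$, representations $h_s$ and $h_w$ with values in $\mathbb R^{d_s}$ and $\mathbb R^{d_w}$, a weak model $g_w=f_w\circ h_w$ where $f_w$ is a head, and a target
$$g^\star\in V_s:=\{f\circ h_s: f\text{ is a head}\}.$$
All these functions are assumed square integrable. Write $d_{\mathcal P}(g,g')=\|g-g'\|^2=\mathbb E_{x\sim\mathcal P}(g(x)-g'(x))^2$ and $\mathrm{err}(g)=d_{\mathcal P}(g,g^\star)$.

A *least-squares student* is any minimizer $g_{sw}$ of $d_{\mathcal P}(\cdot,g_w)$ over $V_s$. Set
$$\mathrm{Gain}=\mathrm{err}(g_w)-\mathrm{err}(g_{sw}),\qquad \mathrm{Misfit}=d_{\mathcal P}(g_{sw},g_w).$$
Theorem 1 of [CPS24] states that, for a convex class of heads,
$$\mathrm{Gain}\ge\mathrm{Misfit}.\tag{1}$$

The weak model is *Bayes-optimal* if $g_w=\mathbb E[g^\star\mid h_w]$. Such a model minimizes the true error among all functions of $h_w$, so it is what finetuning on true labels returns.

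Finally, let $M(\phi)\in[1,\infty]$ be the least $M$ such that the increments of $\phi$ over any two adjacent intervals of equal length are within a factor $M$ of each other. The activation is *quasisymmetric* if $M(\phi)<\infty$. For example, a leaky ReLU with slopes $a\in(0,1)$ and $1$ has $M=1/a$.

Every activation that is bounded on one side has $M=\infty$. Indeed, if $\phi$ were bounded below with $M<\infty$, then letting $L\to\infty$ in
$$\phi(z)-\phi(z-L)\le M\big(\phi(z-L)-\phi(z-2L)\big)$$
would show that $\phi$ is constant. The other side is symmetric.

## 3 Results

We begin with least squares. Let $\Lambda(\phi)$ be the supremum of $\mathrm{err}(g_{sw})/\mathrm{err}(g_w)$ over all instances with $\mathrm{err}(g_w)>0$ and all their least-squares students.

**Theorem 1 (Least Squares under Arbitrary Representations).** *Let $\phi$ be an activation and let $M=M(\phi)$.*

*(a) If $\phi$ is affine, then $\Lambda(\phi)=1$. Otherwise $\Lambda(\phi)>1$.*

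*(b) $\Lambda(\phi)\le 4/\big(1+(M+1)^{-2}\big)$.*

*(c) Suppose $M=\infty$. For every $\beta\in(0,1)$ and $\eta>0$, there is a finitely supported instance with $d_s=2$, $d_w=1$ and a Bayes-optimal weak model, in which a least-squares student exists and every such student satisfies*
$$\left|\frac{\mathrm{Misfit}}{\mathrm{err}(g_w)}-\beta^2\right|\le\eta,\qquad \left|\frac{\mathrm{err}(g_{sw})}{\mathrm{err}(g_w)}-(1+\beta)^2\right|\le\eta .$$

*In particular, $\Lambda(\phi)=4$ if and only if $\phi$ is not quasisymmetric.*

Realizability gives $\mathrm{Misfit}\le\mathrm{err}(g_w)$, so part (c) covers the whole range of possible misfits. For sigmoid, tanh and ReLU, the triangle inequality bound
$$\mathrm{Gain}\ge-\mathrm{Misfit}-2\sqrt{\mathrm{Misfit}\cdot\mathrm{err}(g_w)}$$
is therefore tight at every ratio of misfit to weak error.

Next, we allow any training procedure. A *training rule* maps $(\mathcal P,h_s,h_w,f_w)$ to an element $\hat g\in V_s$. It knows everything except the target, and its computation is unrestricted.

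**Theorem 2 (Lower Bounds for Every Training Rule).** *Let $\eta>0$. In each case below there are a finitely supported $\mathcal P$, representations, one weak model, and finitely many targets in $V_s$. The weak model is Bayes-optimal for each target and has positive error. Every rule of the stated kind satisfies the stated bound on at least one of the targets.*

*(a) If $\phi$ is bounded and $\phi(z)+\phi(-z)$ is constant, then for any $d_s=d\ge2$ and deterministic rules,*
$$\mathrm{err}(\hat g)\ge\big(4(1-1/d)-\eta\big)\,\mathrm{err}(g_w).$$

*(b) If $M(\phi)=\infty$, then for $d_s=3$ and deterministic rules, $\mathrm{err}(\hat g)\ge(3-\eta)\,\mathrm{err}(g_w)$.*

*(c) If $M(\phi)=\infty$, then for $d_s=2$ and randomized rules, $\mathbb E\,\mathrm{err}(\hat g)\ge(2-\eta)\,\mathrm{err}(g_w)$.*

Part (a) applies to sigmoid, tanh and probit heads. As $d\to\infty$, it matches the factor 4 that least squares guarantees.

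Lastly, we consider well-behaved representations. An instance is *Gaussian* if $(h_s(x),h_w(x))$ is a centered Gaussian vector, and the pre-activations of the target and the weak model are positively correlated. The dimensions, covariance and weights are otherwise arbitrary. A *probit* is an activation $c_0+c_1\Phi(cz)$ with $c_1,c>0$, where $\Phi$ is the standard normal distribution function.

**Theorem 3 (Gaussian Representations).** *Let $\phi$ be an activation of polynomial growth, and consider least-squares students.*

*(a) Inequality (1) holds on every Gaussian instance if and only if $\phi$ is affine or a probit. In both cases, $\mathrm{Gain}=\mathrm{Misfit}$.*

*(b) For sigmoid and tanh, every Gaussian instance satisfies $\mathrm{Gain}\ge0.83\cdot\mathrm{Misfit}$.*

*(c) For ReLU, every Gaussian instance satisfies $\mathrm{Gain}\le\mathrm{Misfit}$. If $f_w$ also minimizes the true error among heads on $h_w$, then*
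$$\mathrm{Gain}\ge-\frac{\pi-1}{\pi+1}\cdot\mathrm{Misfit},$$
*and this constant is optimal.*

In the Gaussian model, the qualitative extension suggested in [CPS24] is thus true for sigmoid and tanh, and false for ReLU. Part (b) has no additive error, so it remains informative when the misfit is tiny or the heads are saturated.

## 4 Main Proof Technique

This section proves Theorem 1. Theorems 2 and 3 are proved in Appendices A and B.

With a linear head, moving the weights toward the target moves all predictions toward the target together. With a non-quasisymmetric activation, we can arrange for the predictions to move *one at a time*. The heads then trace a path along the edges of a high-dimensional cube, from one corner to the opposite corner, where the target sits. We put the weak model on the diagonal, in the half nearer the starting corner. The point of the path closest to it is then essentially the starting corner.

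We first build the path. For $y,z$ with $\phi(y)\ne\phi(z)$, the *ramp* from $y$ to $z$ is
$$R(t)=\frac{\phi(y+t(z-y))-\phi(y)}{\phi(z)-\phi(y)},\qquad t\in\mathbb R.$$
We allow $z<y$. Every ramp is continuous and nondecreasing, with $R(0)=0$ and $R(1)=1$.

**Claim 4.** *If $M(\phi)=\infty$, then for every $\varepsilon\in(0,1)$ some ramp has $R(1-\varepsilon)\le\varepsilon$.*

*Proof.* Suppose not, and take any interval on which $\phi$ has a positive increment. Deleting an $\varepsilon$ fraction of its length from either end leaves more than an $\varepsilon$ fraction of the increment. Repeat this $k$ times from the same end, where $(1-\varepsilon)^k\le1/2$. Each half of the interval then carries at least an $\varepsilon^k$ fraction of the increment. Hence $M(\phi)\le\varepsilon^{-k}$, a contradiction. ∎

**Claim 5 (Staircase).** *Let $M(\phi)=\infty$, $\beta\in(0,1]$, $\varepsilon\in(0,1/4)$ and $N\ge1$. There are ramps $R_1,\dots,R_N$ with $R_j(2/3)\le\varepsilon$, and numbers $\tau_j\in(0,1]$ with $R_j(\tau_j)=\beta$, with the following property. Put*
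$$\widetilde R_j(t)=1-R_j\big((1-t)\tau_j\big)/\beta .$$
*For each $t\in\mathbb R$, at most one of the $2N$ numbers $R_j(t),\widetilde R_j(t)$ lies in $(\varepsilon,1-\varepsilon)$.*

*Proof.* Start with $\varepsilon_1=\beta\varepsilon$. Given $\varepsilon_j$, use Claim 4 to choose $R_j$ with $R_j(1-\varepsilon_j)\le\varepsilon_j$, and choose $\tau_j$ by continuity. The function $\widetilde R_j$ is continuous and nondecreasing, with $\widetilde R_j(0)=0$. We can therefore pick $\varepsilon_{j+1}\in(0,\varepsilon_j)$ with
$$R_j(1-\varepsilon_{j+1})\ge1-\varepsilon,\qquad \widetilde R_j(\varepsilon_{j+1})\le\varepsilon .$$
We also have $R_j(2/3)\le R_j(1-\varepsilon_j)\le\varepsilon$ and $\widetilde R_j(\varepsilon_j)\ge1-\varepsilon_j/\beta\ge1-\varepsilon$.

So $R_j(t)$ can lie in $(\varepsilon,1-\varepsilon)$ only for $t\in(1-\varepsilon_j,1-\varepsilon_{j+1})$, and $\widetilde R_j(t)$ only for $t\in(\varepsilon_{j+1},\varepsilon_j)$. These $2N$ intervals are disjoint. ∎

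**Anchoring.** Our constructions are families $g_t(x)=\phi(a_x+\langle b_x,t\rangle)$, $t\in\mathbb R^D$, on the finite support of a distribution $\mathcal Q$. We turn such a family into a class of heads by adding one easy input.

Only countably many level sets of $\phi$ contain more than one point, while the range of $\phi$ is uncountable. Fix $z_*\neq0$ whose level set is $\{z_*\}$. Add an input $o$, and for a small $\kappa>0$ set
$$\mathcal P=(1-\kappa)\delta_o+\kappa\mathcal Q,\qquad h_s(x)=(a_x,b_x),\qquad h_s(o)=(z_*,0).$$
Extended by $g_t(o)=\phi(z_*)$, the function $g_t$ is the head with weights $(1,t)$.

Our weak models will satisfy $g_w(o)=\phi(z_*)$, take values in the range of $\phi$, and obey $\mathbb E[g^\star\mid g_w]=g_w$. Choose one preimage under $\phi$ for each value of $g_w$, and let $h_w(x)$ be the preimage chosen for $g_w(x)$. Then $g_w=\phi\circ h_w$ is a Bayes-optimal weak model with $d_w=1$.

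**Claim 6.** *Fix the family, $\mathcal Q$ and $g_w$, and let $C,\varepsilon>0$. For each $x$ in the support of $\mathcal Q$, fix an affine normalization of the prediction at $x$. For all sufficiently small $\kappa$:*

*(i) If the head $(\theta_0,t)$ satisfies $\mathcal P(o)(\phi(\theta_0z_*)-\phi(z_*))^2\le C\kappa$, then its normalized predictions and those of $g_t$, both clipped to $[0,1]$, differ by at most $\varepsilon$.*

*(ii) If $D=1$ and $g_w$ lies strictly between $g_0$ and $g_1$ on the support of $\mathcal Q$, then a least-squares student exists.*

*Proof.* For any $\delta>0$, monotonicity and the choice of $z_*$ show that the hypothesis of (i) forces $|\theta_0-1|\le\delta$ once $\kappa$ is small. The pre-activations of $(\theta_0,t)$ and $(1,t)$ then differ by at most $\delta\max_x|a_x|$, uniformly in $t$. Each clipped normalization of $\phi$ is bounded, monotone and continuous, hence uniformly continuous. This proves (i).

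For (ii), we have $d_{\mathcal P}(g_0,g_w)=O(\kappa)$. So every head that fits $g_w$ at least as well as $g_0$ has $|\theta_0-1|\le\delta$. For small $\delta$, each $g_w(x)$ with $x\neq o$ lies between the predictions of $(\theta_0,0)$ and $(\theta_0,1)$. Predictions are monotone in $t$, so clipping $t$ to $[0,1]$ does not increase the loss. The minimum is therefore attained on $[1-\delta,1+\delta]\times[0,1]$. ∎

We can now prove the theorem, starting with its main part.

*Proof of Theorem 1.* **Part (c).** Let $p=\beta/(1+\beta)<1/2$ and $c=(1-2p)/2$. Take $\varepsilon\in(0,1/4)$ small enough that $1-2p/(1-2\varepsilon)\ge c$, and take $N\ge1/\varepsilon$. Let $R_j$, the ramp from $y_j$ to $z_j$, be given by Claim 5. Write $\Delta_j=\phi(z_j)-\phi(y_j)$.

For each $j$ we create two inputs:

| Input | $\mathcal Q$-mass, up to scaling | Pre-activation of $g_t$ | $g_0$ | $g_1$ |
|---|---|---|---|---|
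| $x_j$ | $p/\Delta_j^2$ | $y_j+t(z_j-y_j)$ | $\phi(y_j)$ | $\phi(y_j)+\Delta_j$ |
| $\tilde x_j$ | $(1-p)/\Delta_j^2$ | $y_j+(1-t)\tau_j(z_j-y_j)$ | $\phi(y_j)+\beta\Delta_j$ | $\phi(y_j)$ |

Anchor this family, and set
$$g^\star=g_1,\qquad g_w=(1-p)g_0+pg_1 .$$
Since $(1-p)\beta=p$, the weak model equals $\phi(y_j)+p\Delta_j$ on both inputs of pair $j$. This is the mean of $g^\star$ on the pair, so the weak model is Bayes-optimal. By Claim 6(ii), a least-squares student exists. Let $g_{sw}$ be any such student.

Let $S=d_{\mathcal P}(g_0,g_1)$, which is proportional to $\kappa$. For $x\neq o$, define
$$\omega(x)=\frac{\mathcal P(x)(g_1(x)-g_0(x))^2}{S},\qquad u(x)=\frac{g_{sw}(x)-g_0(x)}{g_1(x)-g_0(x)},$$
and let $e=\mathcal P(o)(g_{sw}(o)-\phi(z_*))^2/S$. Each pair has total $\omega$-weight $1/N$. The inequality $d_{\mathcal P}(g_{sw},g_w)\le d_{\mathcal P}(g_0,g_w)=p^2S$ reads
$$e+\sum_x\omega(x)\big(u(x)^2-2p\,u(x)\big)\le0.\tag{2}$$

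The same inequality gives $e\le p^2$, so Claim 6(i) applies. In the normalization defining $u$, the predictions of $g_t$ are exactly $R_j(t)$ and $\widetilde R_j(t)$. Hence, for small $\kappa$, at most one input has $u(x)\in(2\varepsilon,1-2\varepsilon)$. Now
$$u^2-2pu\ \ge\ \begin{cases}u^2-2\varepsilon,&u\le2\varepsilon,\\ u^2-1,&2\varepsilon<u<1-2\varepsilon,\\ c\,u^2,&u\ge1-2\varepsilon.\end{cases}$$
The middle case has $\omega$-weight at most $1/N\le\varepsilon$. Substituting in (2),
$$\frac{d_{\mathcal P}(g_{sw},g_0)}{S}=e+\sum_x\omega(x)u(x)^2\le\frac{3\varepsilon}{c}.$$

Finally, $\|g_0-g_w\|=p\sqrt S$, $\|g_0-g^\star\|=\sqrt S$ and $\|g_w-g^\star\|=(1-p)\sqrt S$. Since $p/(1-p)=\beta$ and $1/(1-p)=1+\beta$, the triangle inequality proves (c) for small $\varepsilon$.

**Part (b).** Let $\bar g=(g_{sw}+g^\star)/2$, $A=\|g_{sw}-g^\star\|$ and $B=\|g_w-\bar g\|$. Since $\mathrm{Misfit}\le\mathrm{err}(g_w)$, the parallelogram law gives
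$$\mathrm{err}(g_w)\ge\tfrac12\big(\mathrm{err}(g_w)+\mathrm{Misfit}\big)=A^2/4+B^2 .\tag{3}$$
This settles the case $M=\infty$.

Otherwise, let $g$ be the head whose weights are the average of those of $g_{sw}$ and $g^\star$. By the definition of $M$, we have $|g-\bar g|\le\frac{M-1}{2(M+1)}|g_{sw}-g^\star|$ pointwise. Therefore
$$\frac A2-B\le\|g_{sw}-g_w\|\le\|g-g_w\|\le\frac{M-1}{M+1}\cdot\frac A2+B.$$
So $B\ge A/(2(M+1))$, and (3) gives the claim.

**Part (a).** If $\phi$ is affine, then $V_s$ is an affine subspace and (1) gives $\Lambda(\phi)\le1$. Any weak model in $V_s\setminus\{g^\star\}$ attains ratio 1.

Otherwise, continuity gives $y<z$ with $\phi(\frac{y+z}2)\neq m:=\frac{\phi(y)+\phi(z)}2$. In particular, $\phi(y)<\phi(z)$. Take two equally likely inputs with pre-activations $y+t(z-y)$ and $z-t(z-y)$, and anchor them. The weak model $g_w=(g_0+g_1)/2$ equals $m$ on both inputs, and is Bayes-optimal for both targets $g_0$ and $g_1$. A least-squares student exists by Claim 6(ii).

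A head equal to $g_w$ would have $\theta_0=1$. Then $\phi$ would equal $m$ at two points with midpoint $\frac{y+z}2$, which contradicts monotonicity. Hence $\mathrm{Misfit}>0$. The weak model has the same error on both targets, and
$$\tfrac12\big(d_{\mathcal P}(g_{sw},g_0)+d_{\mathcal P}(g_{sw},g_1)\big)=\mathrm{err}(g_w)+\mathrm{Misfit}.$$
So the student is strictly worse than the weak model on one of them. ∎

## 5 Examples

Two ReLU examples show that substantial failures do not need the separated scales of Section 4.

**Two inputs.** Let $x=1$ with probability $1/3$ and $x=-1$ otherwise. Take $h_s(x)=x$, $h_w(x)=1$ and $g^\star(x)=\max(3x,0)$. The best weak model is the constant 1, with error 2. The unique least-squares student is $\max(-x,0)$. Its misfit is $1/3$, so (1) would bound its error by $5/3$. Its actual error is $11/3$.

**Gaussian features.** Let $U,\xi,\xi'$ be independent standard normals. Take $h_s=(U,\xi')$, $h_w=U+\sigma\xi$ and $g^\star=\max(U+\sigma\xi',0)$, and finetune the weak model on true labels. Write $\rho=(1+\sigma^2)^{-1/2}$. Formula (9) in Appendix B gives the following values.

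| $\rho$ | 0.99 | 0.9 | 0.5 | 0.2 | $\to0$ |
|---|---|---|---|---|---|
| Gain / Misfit | 0.97 | 0.89 | 0.42 | −0.14 | −0.52 |

In this family, an experiment with accurate weak models would show a gain close to the misfit, even though (1) fails for every $\sigma>0$.

## 6 Conclusion

We characterized the activations for which the gain–misfit inequality holds: the affine ones for arbitrary representations, and the affine and probit ones for Gaussian representations. We also characterized the activations for which least squares guarantees nothing beyond the triangle inequality. For sigmoid, tanh and ReLU, a guarantee of improvement must restrict the instances or enlarge the class of heads.

Some gaps remain. For ReLU, we only place the best factor for deterministic rules between 3 and 4. We do not claim that 0.83 is optimal, although Theorem 3(a) shows that it cannot be replaced by 1. The counterexample for that part uses a weak head that need not be finetuned on true labels, as Theorem 1 of [CPS24] permits. Finally, our results concern the squared loss, and the Gaussian model does not cover the learned representations used in the experiments of [CPS24].

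## A Lower Bounds for Every Training Rule

*Proof of Theorem 2.* In each construction the rule receives the same input for all targets, so its output does not depend on the target.

**Part (a).** After an affine change of the output, $\phi$ is odd with limits $\pm1$. Fix a small $\varepsilon>0$, a large $N$, and $L>0$ with $\phi(2^{-d}L)\ge1-\varepsilon$. Let $\mathcal Q$ be uniform on the inputs $(i,\pm)$ for $i\in\{1,\dots,N\}$, with
$$h_s(i,\pm)=\pm L\,(i^{d-1},i^{d-2},\dots,1).$$
Add the anchor $o$ as in Section 4. A head corresponds to a polynomial $q$ of degree at most $d-1$, whose coefficient in degree $d-1$ is $\theta_0$. It predicts $\pm\phi(Lq(i))$ at $(i,\pm)$.

The targets are the monic polynomials of degree $d-1$ with all roots in $\{\frac12,\frac32,\dots,N+\frac12\}$. Each has absolute value at least $2^{-d}$ at every $i$. Let $g_w=0$ on the support of $\mathcal Q$. By the $\pm$ symmetry, $g_w$ is Bayes-optimal for every target, and $0<\mathrm{err}(g_w)\le\kappa$.

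Let $q$ be the rule's output. For small $\kappa$, either the anchor alone contributes more than $4\kappa$ to its error, and we are done, or $\theta_0\ge1/2$. In the latter case, for any set $I$ of $d$ distinct integers, Lagrange interpolation gives
$$\frac12\le\theta_0=\sum_{i\in I}\frac{q(i)}{\prod_{j\in I\setminus\{i\}}(i-j)}\le d\max_{i\in I}|q(i)| .$$
So $|q(i)|\ge1/(2d)\ge2^{-d}$ for all but at most $d-1$ indices $i$.

Consider the signs of $q(1),\dots,q(N)$, counting zero as positive. These are the signs of $q+\delta$ for small $\delta>0$, so they change at most $d-1$ times. If they change exactly $d-1$ times, flip the shortest of the $d$ runs. The resulting sequence $(s_i)$ has at most $d-2$ changes, and differs from the original in at most $N/d$ places.

Some target has signs $(-s_i)$. Place one root at each sign change, which leaves at least one spare root. Put the spare roots at $\frac12$, moving one of them to $N+\frac12$ if the overall sign needs reversing. Against this target,
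$$\mathrm{err}(\hat g)\ge4(1-\varepsilon)^2\Big(1-\frac1d-\frac dN\Big)\kappa .$$
Taking $\varepsilon$ small and $N$ large proves (a).

**Parts (b) and (c).** Take the ramps $R_j$ of Claim 5 with $\beta=1$, and define $y_j,z_j,\Delta_j$ as in Section 4. For $m\in\{2,3\}$, create inputs $(i,j)$ with $i\le m$ and $j\le N$. Give $(i,j)$ mass proportional to $\Delta_j^{-2}$ and pre-activation
$$y_j+t_i(z_j-y_j),\qquad\text{where } t_1+\dots+t_m=m-1 .$$
There are $m-1$ free parameters, so anchoring gives $d_s=m$.

Normalize a prediction $g(i,j)$ to $u=(g(i,j)-\phi(y_j))/\Delta_j$. Rescale squared distances, by a factor proportional to $1/\kappa$, so that each normalized prediction has weight $1/(mN)$.

The $\ell$-th target has $t_\ell=0$ and all other $t_i=1$. The weak model has normalized value $1-1/m$ at every $(i,j)$. For each $j$, this is the mean of each target over $i$. So the weak model is Bayes-optimal for all $m$ targets, with rescaled error $(m-1)/m^2$.

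A head whose anchor contributes more than 1 to its rescaled error satisfies both lower bounds below trivially. For every other head, Claims 5 and 6(i) show that each block $i$ contains at most one input with $u\in(2\varepsilon,1-2\varepsilon)$. All the remaining inputs satisfy $u^2+(1-u)^2\ge(1-2\varepsilon)^2$.

For $m=2$, the two targets disagree on every $(i,j)$. The two errors of any head therefore sum to at least $(1-2\varepsilon)^2(1-1/N)$, and so do the two expected errors of a randomized rule. The weak error is $1/4$, which proves (c).

For $m=3$, some $t_i$ is at most $2/3$, say $t_1$. Then $u\le2\varepsilon$ throughout block 1. Targets 2 and 3 both equal 1 on block 1, and they disagree on blocks 2 and 3. The errors against these two targets sum to at least
$$\tfrac13(1-2\varepsilon)^2\big(2+2(1-1/N)\big).$$
So one of them is at least $2/3-O(\varepsilon+1/N)$. The weak error is $2/9$, which proves (b). ∎

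## B Gaussian Representations

Write $g^\star=\phi(X)$ and $g_w=\phi(Y)$, where $X$ and $Y$ are the pre-activations. Let $U=\mathbb E[Y\mid h_s]$, a linear function of $h_s$. Since $\mathbb E[XU]=\mathbb E[XY]>0$, the variable $U$ is non-degenerate, and
$$Y=U+\sigma\xi,\qquad X=\alpha U+\sigma'\xi',\qquad\alpha>0 .$$
Here $\xi,\xi'$ are standard normal, $U,\xi,\xi'$ are independent, and $\xi$ is independent of $h_s$.

If $\sigma=0$, then $g_w\in V_s$ and $\mathrm{Gain}=\mathrm{Misfit}=0$. We therefore assume $\sigma>0$, and define
$$\psi(u)=\mathbb E\,\phi(u+\sigma\xi),\qquad\chi(u)=\mathbb E\,\phi(\alpha u+\sigma'\xi'),\qquad v(u)=\mathrm{Var}\,\phi(u+\sigma\xi).$$
The function $\psi$ is smooth, with $\psi'>0$.

**Lemma 7 (Reduction to One Dimension).** *The least-squares students are the functions $\phi(\lambda U)$, where $\lambda\ge0$ minimizes $\mathbb E(\phi(\lambda U)-\psi(U))^2$. With $r(u)=\phi(\lambda u)-\psi(u)$, we have $\mathrm{Misfit}=\mathbb E\,v(U)+\mathbb E\,r(U)^2$ and*
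$$\mathrm{Misfit}-\mathrm{Gain}=2\,\mathbb E\big[r(U)\,(\phi(\lambda U)-\chi(U))\big].\tag{4}$$

*Proof.* Every $g\in V_s$ satisfies $d_{\mathcal P}(g,g_w)=\mathbb E\,v(U)+\mathbb E(g-\psi(U))^2$. Choose $\lambda\ge0$ so that $\lambda U$ has the same variance as the pre-activation of $g$. Then $g'=\phi(\lambda U)$ has the same law as $g$, and
$$\mathbb E[(g'-g)\psi(U)]=\int_{\mathbb R}\mathbb E\big[(\mathbf 1_{g'>y}-\mathbf 1_{g>y})\psi(U)\big]\,dy .$$
The event $\{g'>y\}$ is an upper tail of $U$ with the same probability as $\{g>y\}$. Since $\psi$ is strictly increasing, the integrand is nonnegative, and it vanishes only if the two events agree almost surely. Hence $g'$ fits $g_w$ strictly better than $g$, unless $g=g'$ almost surely.

Expanding squares gives $\mathrm{Misfit}-\mathrm{Gain}=2\,\mathbb E[(g_{sw}-g_w)(g_{sw}-g^\star)]$. The two factors are independent given $U$, which yields (4). ∎

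### B.1 The Affine and Probit Activations

*Proof of Theorem 3(a).* If $\phi$ is affine, then $\psi=\phi$. For a probit, we use the identity
$$\mathbb E\,\Phi(c(u+\sigma\xi))=\Phi\big(cu/\sqrt{1+c^2\sigma^2}\big).\tag{5}$$
In both cases $\psi(U)$ is itself a head. So $r=0$, and (4) gives $\mathrm{Gain}=\mathrm{Misfit}$.

Conversely, suppose that (1) holds on all Gaussian instances. Let $U,\xi,\xi'$ be independent standard normals, and take
$$h_s=(U,\xi'),\qquad X=U+\sigma\xi',\qquad h_w=Y=U+\sigma\xi .$$
For $\lambda\ge2$, monotonicity gives $\|\phi(\lambda U)-\phi(U)\|\ge\|\phi(2U)-\phi(U)\|>0$. Also, $\|\psi(U)-\phi(U)\|\to0$ as $\sigma\to0$. So for all small $\sigma$, the minimum in Lemma 7 is attained in $[0,2]$.

In this instance $\chi=\psi$, so (4) becomes $\mathrm{Misfit}-\mathrm{Gain}=2\,\mathbb E\,r(U)^2$. Inequality (1) forces $r=0$. Writing $\tau=\sigma^2$, we conclude that for all small $\tau>0$,
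$$\mathbb E\,\phi(u+\sqrt\tau\,\xi)=\phi(\lambda(\tau)u)\qquad\text{for all }u.\tag{6}$$

As a function of $u$, the left side is smooth, its derivative is positive, and all its derivatives have polynomial growth. Hence $\lambda(\tau)>0$, and $\phi$ has the same properties. The left side of (6) therefore has right derivative $\phi''(u)/2$ at $\tau=0$. Also, $\lambda(\tau)=\phi^{-1}(\mathbb E\,\phi(1+\sqrt\tau\,\xi))$ has a right derivative $\ell$ at $0$, with $\lambda(0)=1$.

Differentiating (6) gives $\phi''(u)=2\ell u\,\phi'(u)$, so $\phi'(u)=\phi'(0)e^{\ell u^2}$. Polynomial growth rules out $\ell>0$. If $\ell=0$ then $\phi$ is affine, and if $\ell<0$ it is a probit. ∎

### B.2 Sigmoid and Tanh

The sigmoid is $(1+\tanh(z/2))/2$, so it suffices to treat $\phi=\tanh$. Let $\Psi=2\Phi-1$. We use two published facts.

- The logistic distribution is a scale mixture of normals [AM74]. Equivalently, there is a positive random variable $K$ with $\tanh u=\mathbb E\,\Psi(u/K)$ for all $u$.
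- For all $z$, $|\Phi(z)-(1+e^{-1.702z})^{-1}|<0.01$ [Hal52, Cam94]. Equivalently, $|\tanh u-\Psi(u/0.851)|<0.02$ for all $u$.

Closeness to the probit alone would only give an additive bound. The next two claims make it multiplicative. Let $\gamma=\psi'(0)=\mathbb E\,\mathrm{sech}^2(\sigma\xi)\in(0,1)$.

**Claim 8.** *A least-squares student exists. For any such student, $|r(u)|\le\tanh u-\tanh(\gamma u)$ for $u\ge0$, and*
$$\mathbb E\big[r(U)(\tanh(\lambda U)-\tanh(bU))\big]\le0\qquad\text{for all }b\ge0.\tag{7}$$

*Proof.* By (5), $\psi(u)=\mathbb E\,\Psi(u/\sqrt{K^2+\sigma^2})$, so $\psi(u)<\tanh u$ for $u>0$. For any $\lambda\in(0,1)$,
$$\tanh(\lambda u)-\psi(u)=\sqrt{2/\pi}\;u\;\mathbb E\int_{(K^2+\sigma^2)^{-1/2}}^{\lambda/K}e^{-u^2y^2/2}\,dy .$$
The two limits of integration coincide when $K=\lambda\sigma/\sqrt{1-\lambda^2}$. Call their common value $y_0$. For smaller $K$, the interval lies above $y_0$ and is positively oriented. For larger $K$, it lies below $y_0$ and is negatively oriented. It follows that
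$$u\mapsto e^{u^2y_0^2/2}\,\frac{\tanh(\lambda u)-\psi(u)}{u}\quad\text{is nonincreasing on }(0,\infty).\tag{8}$$

For $\lambda=\gamma$, this function tends to $0$ as $u\downarrow0$. Hence $\tanh(\gamma u)\le\psi(u)<\tanh u$ for $u>0$. All these functions are odd, so the minimum in Lemma 7 is attained and every minimizer lies in $[\gamma,1]$. This gives the bound on $|r|$.

A minimizer satisfies $\mathbb E[r(U)\,U\,\mathrm{sech}^2(\lambda U)]=0$, which rules out $\lambda=1$. By (8) and this equation, there is $u_0\in(0,\infty)$ with $r\ge0$ on $(0,u_0)$ and $r\le0$ on $(u_0,\infty)$. Now write
$$\tanh(\lambda u)-\tanh(bu)=u\,\mathrm{sech}^2(\lambda u)\,H(u),\qquad H(u)=\int_b^\lambda\Big(\frac{\cosh\lambda u}{\cosh cu}\Big)^2dc .$$
On $u>0$, the integrand increases in $u$ when $0\le c<\lambda$ and decreases when $c>\lambda$. So the even function $H$ is nondecreasing on $(0,\infty)$, whether $b\le\lambda$ or $b>\lambda$. The left side of (7) equals
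$$\mathbb E\big[r(U)\,U\,\mathrm{sech}^2(\lambda U)\,(H(U)-H(u_0))\big],$$
and the expression inside this expectation is nonpositive everywhere. ∎

**Claim 9.** $\mathbb E|r(U)|\le2.1\,\mathbb E\,v(U)$.

*Proof.* The density of $|U|$ is nonincreasing, so it is a mixture of uniform densities on intervals $[0,T]$. Since $|r|$ and $v$ are even, it suffices to prove $\int_0^T|r|\le2.1\int_0^Tv$ for every $T>0$. Put $T'=\min(T,(\ln2)/\gamma)$.

By concavity, $\tanh u-\tanh(\gamma u)\le1-\gamma$ for $u\geq 0$. The integral of this difference over $(0,\infty)$ is $(1-\gamma)(\ln2)/\gamma$. So Claim 8 gives
$$\int_0^T|r|\le(1-\gamma)T'.$$

Gaussian integration by parts gives $v(u)\ge(\mathbb E[\xi\tanh(u+\sigma\xi)])^2=\sigma^2\psi'(u)^2$. We apply Cauchy–Schwarz, the bound $\psi(u)\ge\tanh(\gamma u)$, and concavity together with $\tanh(\ln2)=0.6$:
$$\int_0^Tv\ \ge\ \frac{\sigma^2\psi(T')^2}{T'}\ \ge\ \Big(\frac{0.6}{\ln2}\Big)^2\sigma^2\gamma^2\,T' .$$

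It remains to compare $1-\gamma$ with $\sigma^2\gamma^2$. Let $W=|\xi|$ and $Q=\tanh(\sigma W)$, so that $\mathbb EQ^2=1-\gamma$ and $\mathbb E[WQ]=\sigma\gamma$. As functions of $W$, $Q$ increases and $Q/W$ decreases. We apply Chebyshev's association inequality twice, first under the law reweighted by $W$ and then under the original law:
$$\mathbb EQ^2\le\frac{\mathbb E[WQ]\;\mathbb EQ}{\mathbb EW}\le\Big(\frac{\mathbb E[WQ]}{\mathbb EW}\Big)^2=\frac\pi2\,\sigma^2\gamma^2 .$$
The claim follows because $\frac\pi2\big(\frac{\ln2}{0.6}\big)^2<2.1$. ∎

*Proof of Theorem 3(b).* Let $c=1/0.851$ and $b=\alpha/\sqrt{1+c^2\sigma'^2}>0$. By the second fact above and (5), $\chi(u)$ is within $0.02$ of $\Psi(cbu)$, which is within $0.02$ of $\tanh(bu)$. Combining (4), (7) and Claim 9,
$$\mathrm{Misfit}-\mathrm{Gain}\le2\,\mathbb E\big[r(U)(\tanh(bU)-\chi(U))\big]\le0.08\,\mathbb E|r(U)|\le0.168\,\mathbb E\,v(U).$$
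By Lemma 7, $\mathbb E\,v(U)\le\mathrm{Misfit}$, which completes the proof. ∎

### B.3 ReLU

*Proof of Theorem 3(c).* For standard normals $G,G'$ with correlation $\rho$, the arc-cosine kernel [CS09] is
$$k(\rho)=2\,\mathbb E[\phi(G)\phi(G')]=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi}.$$
Its Hermite expansion has nonnegative coefficients that sum to $k(1)=1$. So $k(\rho)=\mathbb E\rho^J$ for a random nonnegative integer $J$. In particular, $k$ increases on $[0,1]$, starting from $k(0)=1/\pi$.

Let $\rho_1=\mathrm{corr}(X,U)$ and $\rho_2=\mathrm{corr}(U,Y)$. Both are positive, and $\mathrm{corr}(X,Y)=\rho_1\rho_2$. Write $k_i=k(\rho_i)$, $k_{12}=k(\rho_1\rho_2)$, $a=\|g_w\|$ and $b=\|g^\star\|$.

By Lemma 7 and homogeneity, $g_{sw}$ is the projection of $g_w$ onto the ray through $\phi(U)$, and so $\|g_{sw}\|=ak_2$. Expanding squares,
$$\mathrm{Misfit}=a^2(1-k_2^2),\qquad\mathrm{Gain}=\mathrm{Misfit}-2ab\,(k_{12}-k_1k_2).\tag{9}$$
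Both $\rho_1^J$ and $\rho_2^J$ are nonincreasing in $J$. Hence $k_{12}-k_1k_2=\mathrm{Cov}(\rho_1^J,\rho_2^J)\ge0$, and $\mathrm{Gain}\le\mathrm{Misfit}$. Since $J$ is not constant, the inequality is strict when $\rho_1,\rho_2<1$.

If $f_w$ minimizes the true error, then $g_w$ is optimal along its own ray, so $a=bk_{12}$. Using $k_1\ge k_{12}$ and $k_2\ge1/\pi$,
$$\frac{\mathrm{Gain}}{\mathrm{Misfit}}=\frac{2k_1k_2/k_{12}-1-k_2^2}{1-k_2^2}\ \ge\ -\frac{1-k_2}{1+k_2}\ \ge\ -\frac{\pi-1}{\pi+1}.$$

For optimality, take the Gaussian example of Section 5. Its best weak head has a positive weight, because $k(\rho)>k(-\rho)\ge0$ for $\rho>0$. As $\sigma\to\infty$, each of $k_1,k_2,k_{12}$ tends to $1/\pi$, so the ratio tends to $-(\pi-1)/(\pi+1)$. ∎
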